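# Voluntary Disclosure and Personalized Pricing, One Firm at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali, Lewis, and Vasserman show that a consumer who controls verifiable information about her tastes can gain from personalized pricing. Against a monopolist, with a continuous, quasiconvex, and atomless valuation, all-or-nothing disclosure never helps her, while partial disclosure supports a Pareto improvement. In their competitive markets, either technology supports an equilibrium that every type strictly prefers to uniform pricing, provided that tastes have a symmetric log-concave density and the market is covered. This paper gives a shorter, self-contained proof. One lemma shows that messages whose buyers do not overlap can be pooled in a monopoly equilibrium. A second shows that such equilibria, one for each firm, combine into a competitive equilibrium. All six of the original equilibrium constructions follow.

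## 1 Introduction

A consumer who can prove facts about her tastes might use them to obtain discounts. But sellers also learn from her silence, and the logic of Grossman (1981) and Milgrom (1981) suggests that she may end up revealing everything. Ali, Lewis, and Vasserman (2020), henceforth ALV, show that control over disclosure can nevertheless benefit her.

Their main result compares *simple* evidence, with which the consumer reveals all or nothing, and *rich* evidence, with which she can certify any closed convex set containing her type. It has three parts.

1. Facing a monopolist, no type gains from simple evidence relative to uniform pricing.
2. Facing a monopolist, rich evidence supports an efficient Pareto improvement, if the valuation is continuous, quasiconvex, and atomless.
3. Facing competing firms, either technology supports an equilibrium in which every type strictly gains, if tastes have a symmetric log-concave density and the market is covered.

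ALV construct an equilibrium for each market and technology, and check its deviations case by case. This paper asks: *can the incentives be checked just once?*

**A Preview:** They can, if prices are specified first. Designate some messages as *pools*, and price each at the monopoly price for the types it contains. Price every other message at the highest valuation it contains. Then let each type send her cheapest message. The Pooling Lemma says that this is an equilibrium whenever almost no type can afford two pools that contain her. The types who stay away from a pool are those who would not have bought, and their absence does not change its optimal price.

Competition needs no further construction. Treat each firm as a monopolist whose product is worth its advantage over the best rival product. The Decoupling Lemma says that the resulting monopoly equilibria, played side by side, form a competitive equilibrium. What remains is a comparison of two prices.

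**Implications:** These two short lemmas replace five separate equilibrium verifications in ALV and supply a sixth that they omit. Each construction becomes a choice of pools. The Pooling Lemma also shortens the proofs of their two supplementary results on optimal segmentation, so all eleven of their propositions are covered.

| Result | Pools | ALV's propositions | Here |
|---|---|---|---|
| Monopoly, bound for simple evidence | not needed | 1 | Proposition 1 |
| Monopoly, rich evidence | greedy sequence | 2 | Proposition 2 |
| Optimal segmentation in one dimension | intervals | 3, 4 | Proposition 3 |
| Competition, full revelation | none | 5 | Proposition 4(a) |
| Competition, simple evidence | the silent message | 6, 9 | Proposition 4(b) |
| Competition, rich evidence | greedy sequences | 7, 10 | Proposition 4(c) |
| Strict gains under competition | as above | 8, 11 | Proposition 5 |

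The argument also proves two steps that the original proofs take for granted. The greedy prices descend all the way to the lowest valuation, and weak log-concavity suffices for a strict price comparison. All numbering and comparisons refer to the August 2020 version of ALV.

**Relationship to Literature:** The models, equilibria, and economic conclusions are ALV's. So are the proof of Proposition 1 and the idea of comparing first-order conditions in Proposition 5. Glode, Opp, and Zhang (2018) and Pram (2021) obtain related gains from disclosure to a single counterparty. The competitive prices under full revelation are those of Thisse and Vives (1988).

Skeptical off-path beliefs go back to Grossman and Milgrom. The closest relative of the Pooling Lemma is Lemma 1 of Ali, Kleiner, and Zhang (2026). It supports finitely many segments with almost disjoint supports, and it too lets the sender pick her best available message. Those authors also study other evidence structures, and Titova and Zhang (2025) give a related result for state-independent sender preferences. The lemma here is specific to pricing. It allows countably many pools and asks only that their *buyers* be disjoint, so nested messages and silence are handled together.

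Li (2020) reduces a competitive information-design problem to monopoly by publicly announcing the consumer's favorite firm. The Decoupling Lemma carries that idea to a disclosure game with private messages and a strategic consumer. Rhodes and Zhou (2024) also compare pricing regimes through the distribution of a firm's advantage. For log-concavity of demand, ALV cite Caplin and Nalebuff (1991). I use a special case of Prékopa's (1973) theorem and include its classical proof, so no step rests on a citation.

**Outline:** Section 2 illustrates the method. Section 3 treats monopoly, Section 4 treats competition, and Section 5 concludes. Proofs are in the Appendix.

## 2 Two Examples

Both examples are ALV's.

### 2.1 One Seller

Let the consumer's value be uniform on $[0,1]$. The monopoly price for $[0,b]$ is $b/2$, and the types in $[b/2,b]$ buy at that price. Take as pools the messages $[0,1],[0,\frac12],[0,\frac14],\dots$, priced at $\frac12,\frac14,\frac18,\dots$, and price every other interval at its right endpoint.

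Each positive type sends the smallest pool that contains her. The senders of $[0,b]$ are then the types in $(b/2,b]$, for whom $b/2$ is still the optimal price. This is ALV's "Zeno" segmentation.

### 2.2 Two Sellers

Let the consumer's location $t$ be uniform on $[-1,1]$, with a firm at each end and unit transport cost. The right-hand firm's advantage is $2t$. A monopolist facing the valuation $\max\{2t,0\}$ would post the price $1$. If silence is his only pool, types $t\ge\frac12$ stay silent and pay $1$. The others reveal themselves and are quoted $\max\{2t,0\}$.

Treat the left-hand firm symmetrically. Whenever one firm has an advantage, the other quotes zero. So the first firm faces exactly the monopoly problem just solved. Nobody pays more than $1$, whereas the price without disclosure is $2$.

## 3 Disclosure to a Single Seller

### 3.1 Environment

**The Pricing Problem.** The consumer's type $t$ has distribution $\mu$, whose support $T$ is a compact convex subset of a Euclidean space. Her valuation $v:T\to[0,\infty)$ is continuous, with minimum $\underline v$ and maximum $\overline v$. A sale at price $x\ge0$ gives her $v(t)-x$ and gives the seller $x$. Otherwise both get zero. Assume that $\mu(v=x)=0$ for every $x>0$. An atom at zero is allowed because Section 4 needs one.

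ALV leave continuity unstated. It serves here only to secure three properties that their construction also uses: sublevel sets of $v$ are closed, $v$ attains a maximum on each message, and the least valuation $\underline v$ is the bottom of the support of the distribution of $v$.

For a Borel set $M\subseteq T$, define its *revenue*, *monopoly price*, and *buyer set* by
$$R_M(x)=x\,\mu(M\cap\{v\ge x\}),\qquad r(M)=\min\operatorname*{arg\,max}_{x\ge0}R_M(x),\qquad B(M)=M\cap\{v\ge r(M)\}.$$
The price $r(M)$ exists because $R_M$ is continuous and vanishes for large $x$. It is positive exactly when $\mu(M\cap\{v>0\})>0$. Since $R_{B(M)}\le R_M$, with equality at $r(M)$, removing non-buyers leaves the price unchanged:
$$r(B(M))=r(M).\tag{1}$$
The benchmark without disclosure is the uniform price $p^*=r(T)$.

**The Disclosure Game.** With **simple** evidence, the messages are $T$ and the singletons. With **rich** evidence, they are all nonempty closed convex subsets of $T$. In both cases a message is available to exactly the types it contains.

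The consumer observes her type and sends a message, the seller quotes a price, and she buys if the price is at most $v(t)$. Strategies are measurable, and equilibrium means perfect Bayesian equilibrium. The belief after $M$ is concentrated on $M$. If $M$ is sent, the belief is the conditional distribution on its senders.

### 3.2 One Lemma Builds the Equilibria

**Lemma 1 (Pooling Lemma).** *Under either technology, let $\mathcal P$ be a countable family of messages, called pools, whose monopoly prices are positive and whose buyer sets meet pairwise in null sets. Set*
$$P(M)=\begin{cases}r(M)&\text{if }M\in\mathcal P,\\ \max_M v&\text{otherwise.}\end{cases}$$
*Any strategy $m$ in which every type sends a cheapest available message forms an equilibrium with $P$. Moreover, $P(m(t))\le v(t)$ for every $t$.*

The consumer optimizes by definition, and (1) takes care of the seller. The empty family gives full revelation. If $p^*>0$, the family $\{T\}$ gives an equilibrium in which types with $v(t)\ge p^*$ stay silent and the others reveal themselves.

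### 3.3 Simple Evidence Brings No Gains

That last equilibrium gives each type her benchmark payoff. Simple evidence cannot do better.

**Proposition 1.** *With simple evidence, in every equilibrium, each type $t$ obtains at most $\max\{v(t)-p^*,0\}$.*

A discount for silence would attract everyone who buys at $p^*$, and the seller would then withdraw it.

### 3.4 Rich Evidence Yields a Pareto Improvement

ALV's *greedy recursion* starts from $p_0=\overline v$ and sets
$$M_s=\{v\le p_{s-1}\},\qquad p_s=r(M_s),\qquad s=1,2,\dots,$$
stopping if $p_s=\underline v$. Thus $p_1=p^*$. Let $M_\infty=\{v=\underline v\}$.

**Proposition 2.** *Suppose that $v$ is quasiconvex and its distribution is atomless. The greedy prices are positive and strictly decreasing, and they reach or converge to $\underline v$. With rich evidence, there is an equilibrium in which*

- *types with $p_s<v(t)\le p_{s-1}$ send $M_s$ and buy at $p_s$;*
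- *types in $M_\infty$ send $M_\infty$ and buy at $\underline v$.*

*Relative to uniform pricing, neither the seller nor any type loses, and every type with $\underline v<v(t)\le p^*$ strictly gains.*

The pools are nested, but their buyer sets are consecutive bands of valuations, so Lemma 1 applies.

### 3.5 When Greedy Pooling Is Optimal

This subsection is not needed for the main result. Let $T=[\underline v,\overline v]$ and $v(t)=t$, with $\mu$ atomless and evidence rich. As in ALV's treatment of this question, strategies are pure.

Call an equilibrium *partitional* if its messages are intervals, possibly singletons, that overlap at most at endpoints, each is priced at its left endpoint, and each type sends the lowest one containing her. Everyone buys in such an equilibrium.

**Proposition 3.** *In this one-dimensional setting:*

*(a) Every pure-strategy equilibrium gives almost every type the same payoff as some partitional equilibrium.*

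*(b) If $T=[0,1]$ and the distribution function is $t^\kappa$ with $\kappa>0$, the greedy equilibrium maximizes ex ante consumer surplus among pure-strategy equilibria.*

Part (b) comes from scale invariance. The consumer's share of the surplus on $[a,b]$ depends only on $b/a$ and increases with it. Every greedy band has the largest ratio that the seller's incentives permit.

## 4 How Competition Reduces to Monopoly

### 4.1 Environment

There are $n\ge2$ firms with zero costs. Buying from firm $i$ at price $x\ge0$ gives the consumer $u_i(t)-x$, and not buying gives her zero. ALV's two models can be treated together.

- **The line:** $n=2$, $T=[-1,1]$, $u_1(t)=V-|t-1|$, and $u_2(t)=V-|t+1|$, where $V\ge2$.
- **The cube:** $T=[\underline t,\overline t]^n$ and $u_i(t)=t_i$, where $0<\underline t<\overline t$.

In both, each $u_i$ is affine and nonnegative on $T$, and $\mu$ has a positive continuous density $f$ on $T$. The consumer sends a private message to each firm. The firms quote prices simultaneously, and she buys at most one unit.

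A *favorite* firm is one that maximizes $u_i(t)$. Define firm $i$'s *advantage* and its positive part by
$$d_i=u_i-\max_{j\ne i}u_j,\qquad v_i=\max\{d_i,0\}.$$
The function $v_i$ is continuous and has no atom at any positive value. It is therefore a valuation in the sense of Section 3.1. Write $r_i(M)$ for the corresponding monopoly price.

### 4.2 Assembling Equilibria Firm by Firm

**Lemma 2 (Decoupling Lemma).** *Fix either technology. For each $i$, let $(m_i,P_i)$ be an equilibrium given by Lemma 1 for the valuation $v_i$. The competitive game has an equilibrium in which type $t$ sends $m_i(t)$ to firm $i$ and firm $i$ prices according to $P_i$. Every type buys from a favorite firm.*

The bound $P_i(m_i(t))\le v_i(t)$ is used twice. It forces firms without an advantage to quote zero, and it keeps the favorite's price so low that they cannot profitably undercut it.

For rich evidence, divide $T$ into *cells* according to the best and second-best products:
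$$C^{ij}=\Big\{t\in T:\ u_i(t)\ge u_j(t)=\max_{k\ne i}u_k(t)\Big\},\qquad i\ne j.$$
The cells are convex polytopes with nonempty interiors, and they meet pairwise in null sets. On $C^{ij}$, the function $v_i=u_i-u_j$ is affine and nonconstant, and $v_k=0$ for all $k\ne i$. So each cell, with the conditional prior and the valuation $v_i$, satisfies the hypotheses of Proposition 2. Let $M^{ij}_s$, $p^{ij}_s$, and $M^{ij}_\infty$ be its greedy messages and prices.

**Proposition 4.** *On the line and on the cube, each of the following describes an equilibrium in which every type buys from a favorite firm.*

*(a) With either technology, type $t$ sends $\{t\}$ to every firm, and firm $i$ quotes $v_i(t)$.*

*(b) With simple evidence, type $t$ sends $T$ to firm $i$ if $v_i(t)\ge r_i(T)$, and sends it $\{t\}$ otherwise. Firm $i$ quotes $r_i(T)$ after $T$ and $v_i(t)$ after $\{t\}$.*

*(c) With rich evidence, a type in $C^{ij}$ with $p^{ij}_s<v_i(t)\le p^{ij}_{s-1}$ sends $M^{ij}_s$ to all firms. Firm $i$ quotes $p^{ij}_s$ and the others quote zero. A type in $M^{ij}_\infty$ sends that set to all firms, and all quote zero. A type in several cells uses the one giving the lowest price, with ties broken by index. The same holds if each $M^{ij}_s$ with $s$ finite is replaced by its buyer set.*

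In part (c), ALV use the buyer sets on the line and the nested sets on the cube. On the cube they assign boundary types to cells by index, which can produce sets that are not closed. Taking closed cells makes the messages feasible, and a boundary type must then be allowed her cheapest cell. This affects only a null set of types, and it changes no price when $f$ is symmetric.

### 4.3 Every Type Gains

In the benchmark, firms post uniform prices and the market is covered: the consumer buys from one of them. ALV assume this directly on the cube and take $V$ large on the line. Call $f$ *symmetric* if it is even on the line, or invariant under permutations of coordinates on the cube.

**Proposition 5.** *Suppose that $f$ is symmetric and log-concave. The covered benchmark has a unique symmetric pure-strategy equilibrium. Every type strictly prefers the equilibria of Proposition 4(b) and 4(c) to it.*

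Let $H$ be the inverse hazard rate of a firm's advantage. The benchmark price is $H(0)$, while the highest price paid under disclosure solves $\hat p=H(\hat p)$. Log-concavity and bounded support make $H$ strictly decreasing, so $\hat p<H(0)$.

## 5 Conclusion

ALV's equilibria rest on two facts. Removing non-buyers does not change a monopoly price. And when no firm charges more than the positive part of its advantage, each faces a monopoly problem.

This also explains why simple evidence helps only under competition. The equilibrium is the same in both markets: the consumer stays silent when her valuation reaches the monopoly price and reveals herself otherwise. Only the benchmark differs. Without disclosure, a monopolist charges that same price, whereas competing firms, under the hypotheses of Proposition 5, charge strictly more.

## A Appendix

**Proof of Lemma 1.** The consumer optimizes by assumption. A singleton has zero revenue, so it is not a pool and $P(\{t\})=v(t)$. Hence $P(m(t))\le v(t)$ for every $t$.

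Let $M$ be a pool. By that inequality, its senders lie in $B(M)$. Conversely, almost every $t\in B(M)$ has $v(t)>r(M)$ and lies in no other pool's buyer set. Every other message available to her costs at least $v(t)$, so she sends $M$. The seller's belief is therefore $\mu(\cdot\mid B(M))$, and $r(M)$ is optimal by (1).

Let $M$ be any other message. By the same inequality, each of its senders maximizes $v$ on $M$. If it has no senders, let the seller believe in such a maximizer. Either way he is certain that the valuation is $P(M)$, so that price is optimal. ∎

**Proof of Proposition 1.** A type who reveals herself gets zero, so it suffices to show that the price after $T$ is at least $p^*$. Suppose it is lower with positive probability. Then $p^*>0$, and the positive mass of types with $v(t)\ge p^*$ all strictly prefer to send $T$. From the senders of $T$, the price $p^*$ collects $R_T(p^*)$, while any $x<p^*$ collects at most $R_T(x)<R_T(p^*)$. This contradicts the seller's optimality. ∎

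**Proof of Proposition 2.** For $x>\underline v$, the set $\{v\le x\}$ has positive probability and hence, since there are no atoms, positive maximal revenue. On this set, a price of zero or of at least $x$ earns nothing, and a price below $\underline v$ earns less than $\underline v$ does. Thus $p_s>0$ and $\underline v\le p_s<p_{s-1}$.

The buyer sets $B(M_s)=\{p_s\le v\le p_{s-1}\}$ therefore meet pairwise in null sets. If the recursion never stops, the set $L=\{v\le\lim_s p_s\}$ satisfies
$$\max R_L\le\max R_{M_s}=p_s\,\mu(B(M_s))\longrightarrow0.$$
By the first sentence of the proof, $\lim_s p_s=\underline v$.

The sets $M_s$ and $M_\infty$ are sublevel sets of $v$, so they are closed and convex. Apply Lemma 1 with pools $M_1,M_2,\dots$. A type with $p_s<v(t)\le p_{s-1}$ lies in exactly the pools $M_1,\dots,M_s$, so her cheapest message is $M_s$. The message $M_\infty$ costs $\underline v$, and none costs less.

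Types with $v(t)>p^*$ pay $p^*$, as in the benchmark. All other types had zero surplus there. They now buy, and their surplus is positive unless $v(t)=\underline v$. ∎

**Proof of Proposition 3.** (a) Let $(m,P)$ be a pure-strategy equilibrium. Put $\pi(t)=\min\{t,P(m(t))\}$, so that type $t$ obtains $t-\pi(t)$.

The function $\pi$ is nondecreasing. To see this, let $y<t$. If $y\le\pi(t)$, then $\pi(y)\le y\le\pi(t)$. Otherwise $P(m(t))=\pi(t)<y<t$. The seller never prices an interval below its left endpoint, so $y\in m(t)$. Type $y$ can then imitate $t$, which gives $\pi(y)\le\pi(t)$.

Each nonempty level set $I_x=\pi^{-1}(x)$ is thus an interval, with $\inf I_x\ge x$. It consists of the types who buy at price $x$, together possibly with the type $x$. Raising every such quote $x$ to $\inf I_x$ loses no sale. Since the seller cannot gain by this,
$$\pi(t)=\inf I_{\pi(t)}\quad\text{for almost every }t.$$
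(A non-buyer satisfies this equality automatically.) If $I_x$ is nondegenerate, it has positive probability, so $x=\inf I_x$. The seller also cannot gain by replacing the quote $x$ with any higher one. Hence the closure of $I_x$ has monopoly price $x$, which is necessarily positive.

Take these countably many closures as pools. Let each type send the lowest pool containing her, or $\{t\}$ if there is none. By Lemma 1 this is an equilibrium. It is partitional, and almost every type pays $\pi(t)$.

(b) By (a), it suffices to show that no partitional equilibrium has a lower expected price than the greedy one. Consider one of its intervals $[a,b]$ with $a<b$. Revenue at $x\in[a,b]$ is $x(b^\kappa-x^\kappa)$. This expression rises strictly until $x=b/\gamma$, where $\gamma=(\kappa+1)^{1/\kappa}$, and then falls. Optimality of the price $a$ requires $b/a\le\gamma$, and every greedy band has $b/a=\gamma$.

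Conditional on $[a,b]$, the ratio $t/a$ has density proportional to $y^{\kappa-1}$ on $[1,b/a]$. Its mean increases with $b/a$. Let $\eta>1$ be that mean when $b/a=\gamma$. Then every interval, including a singleton, is priced at no less than $1/\eta$ times its mean valuation. The expected price is at least $\mathbb E[t]/\eta$, with equality in the greedy equilibrium. ∎

**Proof of Lemma 2.** Let the consumer accept the best offer whenever it gives a nonnegative payoff, breaking ties toward a higher $u_i(t)$. Her messages minimize every firm's price at once, so they are optimal.

After any message, let firm $i$ hold its belief about $t$ from the monopoly equilibrium, and let it believe that type $t$ sent $m_j(t)$ to each rival $j$. Fix $t$ and a price $x>0$ for firm $i$.

- If $v_i(t)>0$, every rival has $v_j(t)=0$ and quotes zero. The consumer's best alternative is worth $\max_{j\ne i}u_j(t)\ge0$, so she buys from $i$ exactly when $x\le v_i(t)$.
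- If $v_i(t)=0$, some rival $j$ is a favorite. Its offer gives her at least $u_j(t)-v_j(t)=\max_{k\ne j}u_k(t)\ge u_i(t)$, so she does not buy from $i$.

Firm $i$'s payoff is therefore $x\,\mathbf 1\{x\le v_i(t)\}$. This is the monopolist's payoff, so $P_i$ is optimal after every message.

A type with a unique favorite $i$ buys from it, because its quote is at most $v_i(t)$. A type with several favorites is quoted zero by all firms and buys from a favorite. ∎

**Proof of Proposition 4.** By Lemmas 1 and 2, it suffices to name each firm's pools and observe that the stated messages are cheapest. For (a), use no pools. For (b), use the single pool $T$, noting that $r_i(T)>0$.

For (c), give firm $i$ the pools $M^{ij}_s$ for all $j\ne i$ and all finite $s$. Their buyer sets are bands within cells, so they meet pairwise in null sets. As in Proposition 2, the stated message is the consumer's cheapest pool for firm $i$ within a cell, and she selects the cheapest cell. Every other firm $k$ quotes zero after it, because $v_k$ vanishes on $C^{ij}$. For the same reason, all firms quote zero after $M^{ij}_\infty$.

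The buyer sets are themselves closed and convex. By (1), using them as pools changes neither the pools' prices nor their buyer sets, and each type still belongs to the pool she chose. ∎

The final proof uses a case of Prékopa's (1973) theorem. The level-set argument below is classical; see Brascamp and Lieb (1976).

**Lemma 3 (Prékopa).** *Let $\phi:\mathbb R^\ell\times\mathbb R\to[0,\infty)$ be log-concave and bounded, with bounded support. Then $G(x)=\int\phi(x,z)\,dz$ has the same three properties.*

*Proof.* Only log-concavity needs an argument. Let $x=\lambda a+(1-\lambda)b$ with $0<\lambda<1$ and $G(a),G(b)>0$. Put $\alpha=\sup\phi(a,\cdot)$ and $\beta=\sup\phi(b,\cdot)$.

For $0<\theta<1$, the sets $I=\{\phi(a,\cdot)>\theta\alpha\}$ and $J=\{\phi(b,\cdot)>\theta\beta\}$ are nonempty intervals. On the interval $\lambda I+(1-\lambda)J$, whose length is $\lambda|I|+(1-\lambda)|J|$, we have $\phi(x,\cdot)>\theta\alpha^\lambda\beta^{1-\lambda}$. Integrating over $\theta$ and applying the arithmetic–geometric mean inequality gives
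$$\frac{G(x)}{\alpha^\lambda\beta^{1-\lambda}}\ \ge\ \lambda\frac{G(a)}{\alpha}+(1-\lambda)\frac{G(b)}{\beta}\ \ge\ \frac{G(a)^\lambda G(b)^{1-\lambda}}{\alpha^\lambda\beta^{1-\lambda}}.\qquad∎$$

**Proof of Proposition 5.** Let $K=\{t\in T:u_2(t)=\max_{j\ne1}u_j(t)\}$, a convex polytope with nonempty interior. On $K$, the linear function $u_1-u_2$ has range $[-h,h]$, where $h=2$ on the line and $h=\overline t-\underline t$ on the cube. By symmetry,
$$Q(x):=\mu(d_1\ge x)=(n-1)\,\mu\big(K\cap\{u_1-u_2\ge x\}\big).\tag{2}$$
For $x>0$, the last set is $C^{12}\cap\{v_1\ge x\}$. So, again by symmetry, all the prices $r_i(T)$ and $p^{ij}_1$ equal the lowest maximizer $\hat p\in(0,h)$ of $xQ(x)$. In both disclosure equilibria, every type buys from a favorite firm and pays at most $\hat p$.

Take $u_1-u_2$ as one coordinate and integrate $f\mathbf 1_K$ over the remaining coordinates, if any. By (2) and repeated use of Lemma 3, $d_1$ has a log-concave density $q$. It is positive on $(-h,h)$, and hence continuous there. On that interval,
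$$H(x):=\frac{Q(x)}{q(x)}=\int_0^{h-x}\frac{q(x+y)}{q(x)}\,dy.$$
The integrand is positive and, by log-concavity, nonincreasing in $x$. The range of integration shrinks strictly as $x$ rises. So $H$ is strictly decreasing.

If its rivals all post $c\ge0$, a firm that posts $x$ earns $xQ(x-c)$. This profit is continuous, equals $x$ for $x\le c-h$, and vanishes for $x\ge c+h$. In between, its derivative is
$$q(x-c)\,\big[H(x-c)-x\big],$$
and the bracket is strictly decreasing in $x$. Since $H(0)>0$, the price $x=c$ is a best reply if and only if $c=H(0)$. This identifies the unique symmetric pure-strategy equilibrium, in which every type buys from a favorite firm at the price $H(0)$.

Taking $c=0$ instead gives the first-order condition for $\hat p$. Therefore
$$\hat p=H(\hat p)<H(0),$$
and every type obtains a favorite product at a strictly lower price under disclosure. ∎
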